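# Gradual rank increase can require doubly exponentially small initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boix-Adserà, Littwin, Abbe, Bengio and Susskind showed that attention heads with diagonal weights gain at most one rank per stage as the initialization scale $\alpha$ tends to zero. We study how small $\alpha$ has to be. For one head in dimension $d$, it can be necessary to take $\alpha\le\exp(-2^{\Omega(d)})$, even when their assumptions hold with inverse-polynomial margins. At larger scales, training can be chaotic, or can jump to almost full rank at once. We prove a corresponding upper bound, and show that a single exponential suffices for well-conditioned linear networks.

## 1 Introduction

As the initialization scale $\alpha$ of a network tends to zero, gradient flow often reduces to a discrete algorithm that adds one feature at a time. Boix-Adserà et al. [1] established this for nonlinear networks with diagonal weights, including the attention head

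$$\mathrm{smax}(XW_KW_Q^\top X^\top)\,XW_VW_O^\top .$$

Their limit has two attractive properties. It does not depend on the random seed, and each stage raises the rank of $W_KW_Q^\top$ or $W_VW_O^\top$ by at most one. Their theorem has no rate, however, so it does not say at which scales these properties appear.

Some smallness is clearly needed. A stage lasts a time proportional to $\log(1/\alpha)$, so two features whose rescaled activation times differ by $1/\mathrm{poly}(d)$ separate only when $\log(1/\alpha)\ge \mathrm{poly}(d)$. One might hope that this is the only obstacle:

*If all stages are well separated, does training follow the limit once $\log(1/\alpha)$ is polynomially large?*

**Main finding.** The answer is yes for well-conditioned linear networks and no for attention. An attention head can multiply a timing error by a constant factor from one stage to the next. As a result, *the limit may describe only the first $O(\log\log(1/\alpha))$ stages of training*.

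**Theoretical contributions.** We construct training sets on which gradient flow for a softmax head can be followed to convergence at finite $\alpha$.

**Theorem 1.1 (Informal statement of the lower bounds).** *There are two training sets for one diagonal attention head in dimension $d$, each made of $O(d)$ sequences of 256 tokens with bounded entries. Both are labelled by a teacher head, and both satisfy the assumptions of [1] with margins $1/\mathrm{poly}(d)$. For every*

$$\exp(-2^{cd})\le\alpha\le\exp(-d^{C}),$$

*the following hold with high probability over a Gaussian seed.*

1. *On the first set, any prediction of the learned coordinates made without the seed is wrong in $\Omega(d)$ places.*
2. *On the second set, the limit climbs one rank at a time to rank about $0.01d$. Gradient flow ends at rank about $0.99d$, and gains about $0.98d$ of it in a vanishing fraction of one stage.*

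The first example simulates a tent map. Its threshold is $\log(1/\alpha)=(3/2)^{d/3}$ up to polynomial factors, and it survives inverse-polynomial changes to the scales of all score features.

We complement these examples with a non-asymptotic version of the theorem of [1]. For $K$ stages with margins $1/\kappa$, it suffices that $\log(1/\alpha)\ge\kappa^{O(K)}$. This improves to $\mathrm{poly}(\kappa)\,2^{O(K)}$ under a bounded-ratio condition that the first example satisfies, so the double exponential is the right order. For well-conditioned linear networks it improves to $\mathrm{poly}(\kappa)$.

### 1.1 Related work

**Incremental learning dynamics.** The limit for diagonal linear networks was found by Berthier [2] and by Pesme and Flammarion [3], and a primal–dual reading of it appears in [4]. Kunin et al. [5] propose a general stagewise algorithm for two-layer networks. Recent limit theorems cover ReLU networks on orthogonal data [6] and diagonal tensor models, where the limit is a greedy matching [7]. The closest work to ours is [1]. Our upper bound reuses its division of a stage into a plateau and a transition, and adds a recursion for the accumulated error.

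**Size of the initialization.** Gissin et al. [8] show, in a decoupled two-layer model, that $\log(1/\alpha)$ must scale as the inverse gap between two modes. Woodworth et al. [9] show that the implicit regularizer of a diagonal linear network approximates the $\ell_1$ norm only for exponentially small $\alpha$. For matrix sensing under restricted isometry, Jin et al. [10] bound the error by a power of $\alpha$ whose exponent is inverse-polynomial in a condition number. All of these scales are singly exponential. We know of no earlier lower bound on $\log(1/\alpha)$ that is superpolynomial in the dimension and the inverse margins.

**Sensitive dependence.** On our data, the limit algorithm becomes progressive filling, the procedure that computes max-min fair rates [11]. It is also a form of the primal–dual method for hitting set [12]. Afek, Mansour and Ostfeld [13] showed that max-min fair rates can be exponentially sensitive to the input, and our amplification is an instance of that phenomenon. Chaos in flows with piecewise constant velocity is also known [14]. What is new here is an embedding of such dynamics in the training of an attention head, with control of the true gradient flow to exponential accuracy.

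### 1.2 Paper organization

Section 2 recalls the limit algorithm, and Section 3 builds the training sets. Section 4 states the theorems, explains the mechanism, and gives the quantitative assumptions. Section 5 discusses limitations. The proofs are in the appendices.

## 2 Preliminaries

A network with diagonal weights $\theta=(u,v)\in\mathbb R^{2p}$ has loss $\mathcal L(\theta)=F(\beta)$, where $\beta=u\odot v$ and $F\ge0$ is $C^2$. We train it by

$$\theta(0)=\alpha\theta_0,\qquad \dot\theta=-\nabla\mathcal L(\theta),$$

and call $\theta_0=(u^0,v^0)$ the *seed*. Write

$$L=\log(1/\alpha),\quad g=-\nabla F,\quad w=u^0+v^0,\quad \tilde w=u^0-v^0,\quad z(t)=\int_0^t g(\beta(t'))\,dt' .$$

Since $u\pm v=\alpha(u^0\pm v^0)\odot e^{\pm z}$, we have

$$\beta_i=\frac{\alpha^2}{4}\left(w_i^2e^{2z_i}-\tilde w_i^2e^{-2z_i}\right),\qquad \dot\beta_i=2\sqrt{\beta_i^2+\eta_i^2}\;g_i(\beta),\qquad \eta_i=\frac{\alpha^2|w_i\tilde w_i|}{2}. \tag{1}$$

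Setting $\eta=0$ gives the *balanced flow* $\dot\beta=2|\beta|\odot g(\beta)$. In these variables, the limit algorithm of [1] is as follows. The vector $\zeta^k$ is one minus the logarithmic weight vector used there.

> **Algorithm 1 ([1]).** Start from $\beta^0=\zeta^0=0$ and $T_0=0$. For $k=0,1,\dots$, put $g^k=g(\beta^k)$, and stop if $g^k=0$.
>
> (A) Let $i_k$ minimize $(\mathrm{sgn}(g_i^k)-\zeta_i^k)/g_i^k$ over the $i$ with $g_i^k\neq0$, and let $T_{k+1}-T_k$ be the minimum. Put $\sigma_k=\mathrm{sgn}(g^k_{i_k})$ and $\zeta^{k+1}=\zeta^k+(T_{k+1}-T_k)g^k$.
>
> (B) Let $\beta^{k+1}$ be the limit of the balanced flow from $\beta^k+\epsilon\sigma_ke_{i_k}$, as $t\to\infty$ and then $\epsilon\downarrow0$.

Theorem 4.1 of [1] assumes that the minimizer in (A) is nondegenerate, that each $\beta^k$ is a strict local minimum on its support, and that the limit in (B) is robust. It concludes that $\beta(TL)\to\beta^k$ as $\alpha\to0$, for each $T\in(T_k,T_{k+1})$. We call the stages *$\kappa$-regular* when these assumptions hold with margins $1/\kappa$. The precise definition is in Section 4.2.

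Throughout, $C$ and $c$ are positive universal constants that may change from line to line, and $C_0$ is a sufficiently large universal constant. Balls are open.

## 3 Attention heads that search for hitting sets

Index the $d$ features by $\{0\}\cup V$. All four weight matrices are diagonal and trained. Write $W_KW_Q^\top=\mathrm{diag}(a)$ and $W_VW_O^\top=\mathrm{diag}(b)$, so that $\beta=(a,b)$ and $p=2d$. The prediction $f(X)$ is feature $0$ of the output at the first token, and the loss on a sample is $(y-f(X))^2$. For $i\in V$, the symbols $w_i,\eta_i,g_i,\zeta_i$ refer to the coordinate $a_i$.

An *instance* consists of *capacities* $\omega_i\in[1,4d]$ for $i\in V$, and a list of $N\le2d$ nonempty multisets of at most seven elements of $V$. Let $\mu_{S,i}$ be the multiplicity of $i$ in $S$.

For $S=(i_1,\dots,i_n)$, the sequence $X_S$ has one token for each $\epsilon\in\{0,1\}^8$, namely

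$$\sum_{l=1}^n\epsilon_l\,\omega_{i_l}^{-1/2}e_{i_l}+2\epsilon_8\prod_{l=1}^n(3-4\epsilon_l)\,e_0 .$$

We put first a token that has $\epsilon_8=0$ and exactly one $\epsilon_l=1$ for each distinct element of $S$. With $x_i=a_i/\omega_i$, this token gives token $\epsilon$ the score $\sum_l\epsilon_lx_{i_l}$. The softmax is therefore a product distribution on $\epsilon$, and

$$f(X_S)=b_0\prod_{l=1}^n r(x_{i_l}),\qquad r(x)=\frac{3-e^x}{1+e^x}.$$

The function $r$ is decreasing and 1-Lipschitz, with $r(0)=1$ and $r(x_*)=0$ at $x_*=\log3$.

Give each $X_S$ label $0$ and probability $1/(2N)$. With the remaining probability $1/2$, every token is $e_0$ and the label is $1$. The training loss is

$$F=\frac12(1-b_0)^2+\frac{b_0^2}{2N}\sum_SR_S,\qquad R_S=\prod_i r(x_i)^{2\mu_{S,i}}. \tag{2}$$

Every set $H'$ that meets all the multisets defines a *teacher* with zero loss. It has $b_0=1$, has $x_i=x_*$ on $H'$, and is zero elsewhere. The *learned set* of a run of gradient flow is $H=\{i:x_i(t)\to x_*\}$. Each $i\in H$ gives the limiting $W_KW_Q^\top$ a singular value larger than $1$.

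**Layered instances.** Take disjoint *layers* $B_0,\dots,B_J\subseteq V$, each of one or two coordinates. Each $i\in B_j$ has an offset $\gamma_i$, a multiplicity $\mu_i$, and, if $\mu_i>0$, a parent layer $\pi(i)<j$. Layer $B_0$ is a single *root* with $\mu=\gamma=0$.

Each layer contributes two multisets. One is $B_j$ itself. The other is the *link* $B_j'$, made of $B_j$ and $\mu_i$ copies of every $i$ with $\pi(i)=j$. Put

$$\Delta=\frac1{10J},\qquad t_j=1+10j\Delta,\qquad \bar\omega_i=2t_j+\mu_it_{\pi(i)}+2\Delta\gamma_i\quad(i\in B_j).$$

We use two such instances. In the table, $k=1,\dots,m$.

| Instance | Layer | Coordinate | Parent | $\mu$ | $\gamma$ |
|---|---|---|---|---|---|
| Tent, $J=2m$ | $2k-1$ | inverter | $2k-2$ | 2 | 0 |
| | $2k$ | left | $2k-2$ | 3 | 1 |
| | $2k$ | right | $2k-1$ | 3 | 1 |
| Burst, $J=m$ | $k$ | follower | $k-1$ | 3 | 0 |
| | $k$ | timer | none | 0 | 1 |

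**Example 3.1 (Tent instance).** There are no other coordinates, so $d=3m+2$. The capacities are any $\omega$ in the box $\|\omega-\bar\omega\|_\infty\le\Delta/10$. A *transversal* is a set with exactly one coordinate from each layer. Each of the $2^m$ transversals defines a teacher.

**Example 3.2 (Burst instance).** Let $m,D\ge2$, and take $\omega=\bar\omega$ on the layers. Add $D$ *decoys* $Y_1,\dots,Y_D$ of capacity $3$, and a *gate* $G$ of capacity $t_{m-1}+t_m+3D-\Delta/4$. Insert $G$ once into each of $B'_{m-1}$ and $B'_m$, and add the multisets $\{G,Y_l\}$ for $l\le D$. Here $d=2m+D+3$.

In both examples, $\Delta\le 1/20$ and every layer coordinate has capacity at most $11$.

## 4 How small the initialization must be

In the first two theorems, the seed has independent standard Gaussian entries and $L\ge d^{C_0}$.

**Theorem 4.1 (Chaos above a doubly exponential scale).** *Consider the tent instance.*

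*(a) For all but a $C/d$ fraction of the $\omega$ in the box, Algorithm 1 stops after $2m+2$ stages at the teacher of a transversal $H^*$. The stages are $d^C$-regular, and each adds one coordinate and removes none.*

*(b) Let $\omega$ be any point of the box and $H'$ any transversal. Then*

$$\Pr[H=H']\le Cd/\sqrt L+CL(2/3)^m .$$

*With probability at least $1-Cd/\sqrt L-CL2^{-m/9}$, the loss tends to zero, $H$ is a transversal with $|H\setminus H'|>m/10$, and $a_i(t)\ge1$ for all $i\in H$ and $t\ge CdL$.*

*(c) For the $\omega$ in part (a),*

$$\Pr[H\ne H^*]\le Cd/\sqrt L+Cd^4(3/2)^m/L .$$

Parts (b) and (c) place the threshold at $L=(3/2)^m$, up to a polynomial factor. The set $H'$ in part (b) may depend on the data and on $\alpha$. Hence no seed-independent correction to Algorithm 1 can avoid the lower bound.

The difference is visible in test error. On the input $X_{\{i\}}$ with $i\in H\setminus H'$, the trained head outputs $0$ and the teacher of $H'$ outputs $1$. For $i$ uniform in $V$, the mean squared error is therefore at least $1/40$.

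The next theorem shows that the low rank and its gradual increase can both be lost.

**Theorem 4.2 (A jump to almost full rank).** *Consider the burst instance.*

*(a) Algorithm 1 stops after $m+3$ stages at a teacher whose $W_KW_Q^\top$ has rank $m+2$. The stages are $d^C$-regular, and each adds one coordinate and removes none.*

*(b) With probability at least $1-Cd/\sqrt L-CL(2/3)^m$, the loss tends to zero and $|H|=d-m-2$. On the same event, there is a time interval of length $Cd\log L$ during which all $D$ decoy weights grow from $|a_i|\le1/L$ to $a_i\ge3$.*

Taking $m=\lfloor d/100\rfloor$ gives the second part of Theorem 1.1. Our last theorem applies to every network with diagonal weights.

**Theorem 4.3 (A sufficient initialization scale).** *Suppose that the first $K$ stages are $\kappa$-regular and that $e^{-\kappa}\le|w_i|,|\tilde w_i|\le e^\kappa$ for all $i$. Put*

$$\Lambda=\max_{k<K}\frac{\|g^{k+1}-g^k\|_\infty}{|g^k_{i_k}|}\le2\kappa^2,\qquad A=(1+\Lambda)^K .$$

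*If $F$ is quadratic and the block of its Hessian on $\{i_0,\dots,i_{K-1}\}$ has eigenvalues at least $1/\kappa$, put $A=1$ instead.*

*Let $L\ge3$ satisfy $L/\log L\ge\kappa^{2C_0}A$, and put $E=\kappa^{C_0}A\log L$. Then, for every $k<K$,*

$$\|\beta(t)-\beta^k\|\le\kappa^{C_0}/L\qquad\text{for all }t\in[LT_k+E,\;LT_{k+1}-E].$$

*Also $\|\beta(t)-\beta^K\|\le1/L$ at some time with $|t-LT_K|\le E$.*

**Application: attention versus linear networks.** The tent instances of Theorem 4.1(a) have $\Lambda\le220$ (Appendix A.4). Among problems with $\kappa=\mathrm{poly}(K)$ and $\Lambda=O(1)$, the worst-case threshold is therefore $\log\log(1/\alpha)=\Theta(K)$.

Now take a diagonal linear network with square loss in which, as in our examples, each stage adds one coordinate and removes none. The Hessian condition then follows from regularity, and $\log(1/\alpha)=\mathrm{poly}(\kappa)$ suffices. The second exponential is thus due to the nonlinearity.

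### 4.1 Intuition for the lower bounds

The data are designed so that the flow has an exact conservation law. Put $\chi=-r/r'$, so that $\chi(x)=(3e^{-x}+2-e^x)/4$. Define the *clock* $\tau$ and the *slack* $s_i$ by

$$\tau(t)=\frac1N\int_0^tb_0^2\,dt',\qquad s_i=\frac{\omega_i}2\int_{x_i}^{x_*}\frac{\chi(y)\,dy}{\sqrt{y^2+(\eta_i/\omega_i)^2}} .$$

**Lemma 4.4 (Conservation law).** *If $\eta_i>0$ and $x_i<x_*$, then*

$$\frac{ds_i}{d\tau}=-\sum_S\mu_{S,i}R_S. \tag{3}$$

*Proof.* By (1), $\dot s_i=-\omega_i\chi(x_i)g_i$. By (2),

$$g_i=\frac{b_0^2}{N\omega_i\chi(x_i)}\sum_S\mu_{S,i}R_S. \tag{4}$$

Combining the two proves the claim. ∎

Each coordinate thus has a budget $s_i(0)$. The loss on the samples that contain it uses up this budget, and the coordinate is learned exactly when the budget runs out. Lemma C.1 shows that $s_i(0)$ equals $L\hat\omega_i$ up to a negligible error, where

$$\hat\omega_i=\omega_i\left(1+\frac{-\log|w_i|+\frac12\log\omega_i+c_0}{L}\right) \tag{5}$$

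and $c_0$ is a universal real number. So the seed perturbs the capacities by independent amounts of order $1/L$.

Roughly, $R_S$ equals $1$ until an element of $S$ is learned and equals $0$ afterwards. In a layered instance, layer $j$ should then be learned at clock time $L\tau_j(\hat\omega)$, where

$$\tau_j(\omega')=\min_{i\in B_j}\tfrac12\left(\omega_i'-\mu_i\tau_{\pi(i)}(\omega')\right). \tag{6}$$

We call the terms in this minimum *bids*. The lowest bidder is the *winner*, and the absolute difference between two bids in a layer is its *gap*. Substituting $\tau_j=t_j+\Delta q_j$ and $\omega_i'=\bar\omega_i+2\Delta\xi_i$ gives

$$q_j=\min_{i\in B_j}\left(\gamma_i-\tfrac{\mu_i}2q_{\pi(i)}+\xi_i\right). \tag{7}$$

For $\xi=0$, the tent instance iterates $q_{2k}=1-\frac32|q_{2k-2}|$, and the winners record the signs along the orbit. A perturbation of size $1/L$ reaches constant size after $O(\log L)$ steps.

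The burst instance iterates $q_k=\min(1,-\frac32q_{k-1})$. The limit stays at the unstable fixed point $0$, while a perturbed orbit falls onto the cycle $\{1,-\frac32\}$. Two consecutive values then sum to $-\frac12$. This delays the gate, and the decoys are learned in its place.

### 4.2 Assumptions with margins

Write $I_k=\mathrm{supp}(\beta^k)$. The following conditions are quantitative forms of Assumptions 4.3–4.5 of [1].

**Definition 4.5 (Regular stages).** Let $\kappa\ge\max(2,p,K)$. The first $K$ stages are *$\kappa$-regular* if $\|\nabla F\|,\|\nabla^2F\|\le\kappa$ on a convex set $\Omega\subseteq B(0,\kappa)$, and the following hold for all $k<K$.

- **(R1) Nondegeneracy.** Both $|g^k_{i_k}|$ and $T_{k+1}-T_k$ are at least $1/\kappa$. If $i\notin I_k\cup\{i_k\}$, then $|\zeta_i^{k+1}|\le1-1/\kappa$. If $i\in(I_k\cup\{i_k\})\setminus I_{k+1}$, then $\zeta_i^{k+1}g_i^{k+1}\le-1/\kappa$.
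- **(R2) Strict minima.** We have $|\beta_i^{k+1}|\ge1/\kappa$ for $i\in I_{k+1}$. On $B(\beta^{k+1},1/\kappa)$, the block of $\nabla^2F$ on $I_{k+1}$ has eigenvalues at least $1/\kappa$.
- **(R3) Robust transitions.** Let $\tilde\beta\in B(\beta^k,1/\kappa)$ be supported on $I_k\cup\{i_k\}$, with $\sigma_k\tilde\beta_{i_k}>0$. For all $t\ge0$, the balanced flow $\psi$ from $\tilde\beta$ satisfies $B(\psi(t),1/\kappa)\subseteq\Omega$ and $\|\psi(t)-\beta^{k+1}\|\le\kappa e^{-t/\kappa}/|\tilde\beta_{i_k}|$.

## 5 Discussion

The theorem of [1] can be made quantitative, but its assumptions cannot give a worst-case scale better than doubly exponential. They constrain each stage separately, whereas the error accumulates across stages.

**Limitations.** Our training sets are designed, and we make no claim about natural data or about the experiments in [1]. The tent instance tolerates changes to its capacities, but we have not treated arbitrary perturbations of the tokens. The burst instance uses exact capacities. As in the theory of [1], the weights are diagonal and the optimizer is gradient flow. When $\Lambda$ is not bounded, our bounds on $\log\log(1/\alpha)$ differ by a factor of $\log\kappa$.

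**Future directions.** The error recursion (10) below is linear, so its growth rate can be computed from a run of Algorithm 1. It would be interesting to know whether that growth is exponential for random teachers, and what replaces the recursion for full weight matrices.

## A Proof of the lower bounds (Theorems 4.1 and 4.2)

### A.1 The layers stay separated in time

Call $\omega'$ *admissible* if, in (7), all $|\xi_i|\le1/10$ for the tent instance, or all $|\xi_i|\le1/100$ for the burst instance.

**Lemma A.1.** *If $\omega'$ is admissible, then $|\tau_j(\omega')-t_j|\le1.6\Delta$ for all $j$.*

*Proof.* In the tent instance, $|q_0|\le\frac1{10}$ and $|q_{2k-1}+q_{2k-2}|\le\frac1{10}$. Hence $q_{2k}$ is within $\frac14$ of $1-\frac32|q_{2k-2}|$. By induction, $|q_{2k}|\le\frac32$ and $|q_{2k-1}|\le1.6$.

In the burst instance, $|q_0|\le0.01$, and the timers ensure $q_j\le1.01$. It follows that $q_{j+1}\ge-1.525$. ∎

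### A.2 The limit algorithm is progressive filling

Define the *filling process* of an instance as follows. A multiset is *open* until one of its elements is selected. The *load* $\lambda_i$ of an unselected coordinate starts at zero and grows at rate $\sum_{S\text{ open}}\mu_{S,i}$. The coordinate is selected when $\lambda_i=\omega_i$. Let $H^*$ be the selected set once no multiset is open.

The instance has *margin* $\Gamma\in(0,1]$ if two conditions hold:

- At each selection, every other unselected coordinate has $\lambda_i\le\omega_i-\Gamma$.
- Each $i\in H^*$ has a *private* multiset, which contains $i$ once and contains no other element of $H^*$.

**Lemma A.2.** *On an instance with margin $\Gamma$, Algorithm 1 activates $b_0$ and then the $a_i$ with $i\in H^*$, in their order of selection. It stops at the teacher of $H^*$, and its stages are $(d/\Gamma)^C$-regular.*

*Proof.* Take $\Omega=\{\|\beta\|_\infty\le10d\}$. The derivatives of $F$ up to order three are $d^{O(1)}$ on $\Omega$. Put $\phi=\frac1N\sum_SR_S$. The balanced flow with $b_0>0$ satisfies

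$$\frac d{dt}\frac1{b_0}=-2\left(\frac1{b_0}-1-\phi\right). \tag{8}$$

At the origin, $g^0$ is the unit vector of $b_0$. While $a=0$ we have $\phi=1$. So the first stage ends at $b_0=1/2$, and it satisfies (R1) and, by (8), (R3).

Suppose that $\beta^k$ has $x_i=x_*$ on the first $k-1$ selected coordinates, has $b_0=1/(1+\phi)\in[\frac12,1]$, and is zero elsewhere. Then $R_S$ is the indicator that $S$ is open.

*Part (A) and (R1).* By (4), an unselected $i$ has $\omega_ig_i^k=\frac{b_0^2}N\sum_{S\text{ open}}\mu_{S,i}$. All other entries of $g^k$ vanish. So part (A) is the filling process run at speed $b_0^2/N$, with $\zeta_i=\lambda_i/\omega_i$. In particular, $g^k_{i_k}\ge1/(4N\omega_{i_k})$ and $T_{k+1}-T_k\ge\Gamma/7$. The other unselected coordinates have $0\le\zeta_i^{k+1}\le1-\Gamma/\omega_i$.

*Part (B) and (R3).* For large $\kappa$, a starting point as in (R3) has $b_0\in[\frac14,2]$, and has $x_i\in(0,2]$ on its support. By (4) and (8), the balanced flow preserves these ranges and has $\phi\in[0,1]$. Each supported $x_i$ obeys

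$$\dot x_i=h_i(t)\,x_i(x_*-x_i),\qquad h_i(t)\ge c/(N\omega_i).$$

Here the private multiset supplies the lower bound on $h_i$, and the other multisets contribute nonnegative terms. Hence $|x_*/x_i-1|$ decays exponentially at rate at least $c/(N\omega_i)$. By (8), $b_0$ also converges at a rate $d^{-O(1)}$. This gives (R3), and shows that $\beta^{k+1}$ has the claimed form.

*(R2).* The first derivative of $r^2$ vanishes at $x_*$. So at each $\beta^k$, the Hessian on the support is diagonal. Its entry for $b_0$ is at least $1$. Its entry for $a_i$ is at least $c/(N\omega_i^2)$, by the private multiset. The bound on third derivatives extends positivity to a ball of radius $d^{-O(1)}$. ∎

**Lemma A.3.** *If all gaps of $\omega$ are at least $d^{-3}$, then the tent instance has margin $d^{-C}$, and $H^*$ is the set of winners for $\omega$. The burst instance has margin $d^{-C}$, and $H^*$ consists of the root, the followers and the gate.*

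*Proof.* Suppose that the winners of the layers $l<j$ have been selected at the times $\tau_l=\tau_l(\omega)$, and that nothing else has been selected. A loser in those layers lies in no open multiset, so its load stays below its capacity by twice the gap.

Until the next selection, a coordinate $i$ in a layer $l\ge j$ has, at time $\tau\in[\tau_{j-1},\tau_j]$ (with $\tau_{-1}=0$), load

$$2\tau+\mu_i\min(\tau,\tau_{\pi(i)})\le\omega_i-2(\mathrm{bid}_i-\tau).$$

Equality holds if $l=j$. If $l>j$, then $\mathrm{bid}_i\ge\tau_l\ge\tau_j+6\Delta$ by Lemma A.1. So among layer coordinates, the winner of layer $j$ is selected next, at time $\tau_j$, with the required margin.

In the burst instance, all $q_j=0$ and the followers win with gap $\Delta$. Up to time $t_m=2$, the gate and the decoys stay at least $1$ below capacity. Afterwards, the gate has load $t_{m-1}+t_m+D\tau$ and each decoy has load $\tau$. So the gate is selected at time $3-\Delta/(4D)$, and this ends the process.

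The multisets $B_j$ and $\{G,Y_1\}$ serve as the private ones. ∎

### A.3 Gradient flow follows the perturbed recursion

Let $\mathcal G$ be the event that $\|\theta_0\|_\infty\le L$, and that $|w_i|\ge1/L$ and $\tilde w_i\ne0$ for all $p$ coordinates. Then $\Pr[\mathcal G^c]\le Cd/L$. On $\mathcal G$, the lemmas of Appendix C apply, and (5) shows that $\hat\omega$ is admissible.

The density of $\log|w_i|$ is bounded, so the $\hat\omega_i$ are independent with densities at most $CL$. Put $\delta=L^{-1/2}$. Let $\mathcal E$ be the event that $\mathcal G$ holds and all gaps of $\hat\omega$ are at least $\delta/L$. In a layer $\{i,i'\}$, the difference of the bids is $\hat\omega_i/2$ plus a function of the other capacities. Therefore

$$\Pr[\mathcal E^c]\le Cd/\sqrt L .$$

Write $R_j$ and $R_j'$ for $R_{B_j}$ and $R_{B_j'}$, and put $P_j=\int_0^\infty R_j\,d\tau$ and $Q_j=\int_0^\infty R_j'\,d\tau$.

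**Lemma A.4 (Simulation).** *On $\mathcal E$, in either instance, $H\cap B_j$ consists of the winner of layer $j$ for $\hat\omega$. This winner has $x_i\ge1$ for $\tau\ge3L$. Moreover, $|Q_j-L\tau_j(\hat\omega)|\le\delta/10$.*

*Proof.* By Lemma C.3, every $R_S$ is nonincreasing and at most $1+C\alpha$. For $i\in B_j$, the conservation law reads

$$ds_i/d\tau=-R_j-R_j'-\mu_iR'_{\pi(i)} .$$

*Step 1: a link agrees with its layer up to clock time $(t_j+3\Delta)L$.* If $\pi(i)=j$, then Lemma C.1 gives $s_i(0)\ge((2+\mu_i)t_j+19.5\Delta)L$. This slack falls at rate at most $(2+\mu_i)(1+C\alpha)$, and $2+\mu_i\le5$. So $s_i\ge4\Delta L$ up to the stated time, and $x_i\le2e^{-\Delta L/2}$ by Lemma C.2.

The gate obeys the same bound up to clock time $2.15L$. Indeed, its slack starts above $(3D+3.45)L$ and falls at rate at most $(D+2)(1+C\alpha)$. So it stays above $0.4DL$, while $\omega_G\le5D$. We conclude that

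$$|R_j'/R_j-1|\le\epsilon_0:=Ce^{-\Delta L/2}\qquad\text{for }\tau\le(t_j+3\Delta)L .$$

*Step 2: an exact minimum.* The final slacks in $B_j$ are nonnegative, and one of them is zero because $H$ meets $B_j$. Integrating the conservation law gives

$$\tfrac12(P_j+Q_j)=\min_{i\in B_j}\tfrac12\left(s_i(0)-\mu_iQ_{\pi(i)}\right).$$

The final slack of $i$ is twice the excess of its term over this minimum.

Put $\epsilon=d^Ce^{-c\Delta\sqrt L}$, with the constants determined in Step 3. We prove by induction on $j$ that

$$|Q_j-L\tau_j(\hat\omega)|\le\epsilon\sum_{l=0}^j(3/2)^l .$$

The right side is at most $\delta/10$, because $J\le d$ and $L\ge d^{C_0}$.

Assume the bound for the earlier layers. By Lemma C.1, each term in the minimum is then within $\delta/4$ of $L$ times the corresponding bid. So the winner has final slack zero, and the loser, if there is one, has final slack at least $\delta$. By Lemma A.1, we also have $P_j+Q_j\le2(t_j+2\Delta)L$.

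*Step 3: the layer finishes on time.* Take $\tau=(t_j+2.5\Delta)L$. Monotonicity gives $\tau\,(R_j+R_j')(\tau)\le P_j+Q_j$. Together with Step 1, this yields

$$R_j(\tau)\le\frac2{2-\epsilon_0}\cdot\frac{t_j+2\Delta}{t_j+2.5\Delta}\le1-\frac\Delta{10}.$$

Hence some $i\in B_j$ has $x_i\ge\Delta/40$. By Lemma C.2, $s:=\min_{i\in B_j}s_i$ is at most $C\log d$ at this time.

In a layer of two coordinates, the larger slack is always at least $\delta$. So Lemma C.2 gives, almost everywhere,

$$ds/d\tau\le-R_j\le-c\delta\min(s,1).$$

Thus $s+\log s$ falls at rate at least $c\delta$. At clock time $(t_j+3\Delta)L$, we get $s\le d^Ce^{-c\delta\Delta L}$. This is less than $\delta$, so it is the slack of the winner, and the winner has $x_i\ge1$ by Lemma C.2.

The remaining slack also bounds the remaining integral of $R_j+R_j'$. Using Step 1 for the earlier times,

$$|P_j-Q_j|\le\epsilon_0P_j+d^Ce^{-c\delta\Delta L}\le\epsilon .$$

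By Step 2, the error in $Q_j$ is at most $\epsilon/2+Cd\alpha\le\epsilon$, plus $\frac32$ times the largest earlier error. This closes the induction. ∎

### A.4 Concluding the proof of Theorem 4.1

*(a)* For $\omega$ uniform in the box, a given gap is below $d^{-3}$ with probability at most $Cd^{-3}/\Delta\le Cd^{-2}$. Take a union bound and apply Lemmas A.2 and A.3.

The proof of Lemma A.2 also bounds $\Lambda$. For $k\ge1$, the entries of $g^k$ lie in $[0,5/N]$, and $g^k_{i_k}\ge1/(44N)$ before the algorithm stops. Since $g^0$ is a unit vector, $\Lambda\le220$.

*(b)* Fix a transversal. Whenever it is the set of winners, $\tau_{2m}(\hat\omega)$ equals a fixed affine function of $\hat\omega$. Both branches of each tent step have slope $\pm\frac32$, so the coefficient of the root capacity is $\pm\frac12(3/2)^m$.

On $\mathcal G$, we have $\tau_{2m}(\hat\omega)\in[0,3]$ by Lemma A.1. Given the other capacities, the root capacity must therefore lie in an interval of length $6(2/3)^m$. By Lemma A.4, the probability that $\mathcal E$ holds and $H$ equals this transversal is at most $CL(2/3)^m$.

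By the binary entropy bound, at most $2^{0.47m}$ transversals differ from $H'$ in at most $m/10$ layers. Since $2^{0.47m}(2/3)^m\le2^{-m/9}$, a union bound gives the claim about $|H\setminus H'|$. The claims about the loss and about $a_i(t)$ follow from Lemmas A.4 and C.3.

*(c)* Put $\rho=\|\hat\omega-\omega\|_\infty$. By (6), passing from $\omega$ to $\hat\omega$ changes each bid in layer $2k$ by at most $\frac54\rho$ plus $\frac32$ times the change in $\tau_{2k-2}$. So every bid changes by at most $C(3/2)^m\rho$. The winners therefore agree unless $\rho\ge cd^{-3}(2/3)^m$. Since $\mathbb E\rho\le Cd/L$, Markov's inequality and Lemma A.4 finish the proof. ∎

### A.5 Concluding the proof of Theorem 4.2

Part (a) follows from Lemmas A.2 and A.3.

For part (b), suppose first that the followers win all of the layers $1,\dots,m-1$ for $\hat\omega$. Then $\tau_{m-1}(\hat\omega)$ is affine in the root capacity, with slope $\pm\frac12(3/2)^{m-1}$. As above, this happens together with $\mathcal G$ with probability at most $CL(2/3)^m$. From now on, assume that $\mathcal E$ holds and that a timer wins some layer $j\le m-1$.

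*The gate is never learned.* By (7), $q_j\in[0.99,1.01]$. The follower then wins the next layer with $q_{j+1}\le-1.475$, the timer wins the layer after that, and so on. Hence $q_{m-1}+q_m\le-0.465$.

By (3), the integral of $R_{\{G,Y_l\}}$ is at most $s_{Y_l}(0)=3L+O(\log L)$. Lemmas A.4 and C.1 now give

$$s_G(\infty)\ge s_G(0)-Q_{m-1}-Q_m-\sum_ls_{Y_l}(0)\ge0.215\Delta L-O(d\log L)\ge\Delta L/5 .$$

So $G\notin H$, and $|x_G|\le L^{-2}$ at all times by Lemma C.2. Since $H$ meets every $\{G,Y_l\}$, it contains every decoy. Thus $|H|=m+1+D=d-m-2$.

*The decoys are learned together.* A decoy $Y$ has $ds_Y/d\tau=-r(x_G)^2r(x_Y)^2$. While $s_Y\ge3\log L$, Lemma C.2 gives $|x_Y|\le2L^{-2}$. During this period, $|a_Y|\le1/L$ and $ds_Y/d\tau=-1+O(L^{-2})$. So the period ends at clock time $3L+O(\log L)$.

After that, as long as $x_Y\le1$, the slack falls at rate at least $r(1)^2/2>0$. It stays positive, so $a_Y=3x_Y\ge3$ within a further clock time $O(\log L)$. These bounds are uniform over the decoys. Finally, $dt\le16N\,d\tau$ by Lemma C.3, so the interval has length $O(d\log L)$ in training time. ∎

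## B Proof of the upper bound (Theorem 4.3)

Here $O^*(\cdot)$ hides a factor $\kappa^{O(1)}$ with a universal exponent. For large $C_0$, every $O^*(A\log L)$ quantity below is at most $L/\kappa^{10}$. By (1) and the bounds on the seed, for $\sigma=\pm1$:

- **(i)** If $\sigma\beta_i\le1$, then $\sigma z_i\le L+O^*(1)$.
- **(ii)** If $1/L\le\sigma\beta_i\le2\kappa$, then $\sigma z_i=L+O^*(\log L)$.
- **(iii)** If $|z_i|\le(1-\frac1{2\kappa})L$, then $|\beta_i|\le e^{2\kappa-L/\kappa}$.

For $i\in I_k$, we have $g_i^k=0$ by stationarity. We also have $\zeta_i^k=\mathrm{sgn}(\beta_i^k)$, because the balanced flow preserves signs.

### B.1 Claimed invariants

We construct times $\bar t_k$ with $\|\beta(\bar t_k)-\beta^k\|\le1/L$, and we track the error

$$\delta^k=z(\bar t_k)-L\zeta^k-(\bar t_k-LT_k)g^k .$$

The invariants are

$$\|\delta^k\|_\infty\le\kappa^{C_1}A\log L,\qquad |\bar t_k-LT_k|\le\kappa^{C_1+2}A\log L .$$

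They hold at $\bar t_0=0$, where $\delta^0=0$. The one-step errors $O^*(1)$ and $O^*(\log L)$ below do not depend on $C_1$. We may therefore choose $C_1$ first and $C_0$ afterwards.

### B.2 The plateau

Write $I=I_k$. Let $\underline t$ be the first time after $\bar t_k$ at which some $i\notin I$ has $|\beta_i|=2/L$, capped at $\bar t_k+3\kappa L$. Put

$$\rho=\|\beta_I-\beta_I^k\|,\qquad W=\sum_{i\in I}\int_{\beta_i^k}^{\beta_i}\frac{(y-\beta_i^k)\,dy}{2\sqrt{y^2+\eta_i^2}} .$$

While $t\le\underline t$ and $\|\beta-\beta^k\|\le1/(2\kappa)$, (R2) gives $\rho^2/(8\kappa)\le W\le\kappa\rho^2/2$ and

$$\dot W=\langle\beta_I-\beta_I^k,\,g_I(\beta)\rangle\le-\rho^2/\kappa+2\kappa^2\rho/L .$$

So $W$ decreases whenever $\rho>2\kappa^3/L$. It follows that $\|\beta-\beta^k\|=O^*(1/L)$ on all of $[\bar t_k,\underline t]$. Integrating $g$ over this interval gives

$$z(t)=L\zeta^{k+1}+(t-LT_{k+1})g^k+\delta^k+O^*(1). \tag{9}$$

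Apply (i) to coordinate $i_k$. By (9), $\underline t\le LT_{k+1}+O^*(A\log L)$. Since $T_{k+1}-T_k\le2\kappa$, the cap is not reached.

Let $i\notin I$ and $\sigma$ satisfy $\sigma\beta_i(\underline t)=2/L$. We claim that $(i,\sigma)=(i_k,\sigma_k)$. The number $\underline t/L$ is within $\kappa^{-10}$ of $[T_k,T_{k+1}]$. So (ii) and (9) imply

$$\max(\sigma\zeta_i^k,\;\sigma\zeta_i^{k+1})>1-1/\kappa .$$

If the claim fails, (R1) excludes the second term. Then $k\ge1$, and (R1) for the previous stage shows that $i$ has just left the support and that $\sigma g_i^k\le-1/\kappa$. In that case $\sigma\beta_i$ decreases throughout the plateau, starting from at most $1/L$. It cannot reach $2/L$, which proves the claim.

Now (ii) and (9) give

$$\underline t-LT_{k+1}=-\delta^k_{i_k}/g^k_{i_k}+O^*(\log L).$$

### B.3 The transition

By (9), (R1) and (iii), every coordinate outside $I\cup\{i_k\}$ has size at most $e^{2\kappa-L/\kappa}$ at time $\underline t$. Set these coordinates to zero, and let $\psi$ be the balanced flow started from the resulting point at time $\underline t$. Put $\bar t_{k+1}=\underline t+\kappa\log(\kappa L^2)$. By (R3), $\|\psi(\bar t_{k+1})-\beta^{k+1}\|\le1/(2L)$.

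On $\Omega$, the balanced vector field is $4\kappa^2$-Lipschitz, and it differs from the field in (1) by at most $\kappa e^{2\kappa-2L}$. By Grönwall's inequality, $\beta$ stays in $\Omega$ on $[\underline t,\bar t_{k+1}]$, and

$$\|\beta-\psi\|\le\exp\left(O^*(\log L)-L/\kappa\right)\le1/(2L).$$

Thus $\|\beta(\bar t_{k+1})-\beta^{k+1}\|\le1/L$. During the transition, $z$ moves by $O^*(\log L)$. Substituting (9) and the formula for $\underline t$ into the definition of $\delta^{k+1}$ gives

$$\delta^{k+1}=\delta^k+\frac{\delta^k_{i_k}}{g^k_{i_k}}\,(g^{k+1}-g^k)+O^*(\log L). \tag{10}$$

### B.4 Concluding the proof

*General networks.* By (10), $\|\delta^{k+1}\|_\infty\le(1+\Lambda)\|\delta^k\|_\infty+O^*(\log L)$. Unrolling over at most $K\le\kappa$ stages gives the first invariant.

*Quadratic $F$.* Let $U=\{i_0,\dots,i_{K-1}\}$, let $M$ be the Hessian block on $U$, and restrict all vectors to $U$. Put $\nu=\beta^{k+1}-\beta^k$, so that $g^{k+1}-g^k=-M\nu$. We have $\nu\neq0$, since otherwise $i_k$ would violate the last condition of (R1). The same condition gives

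$$\langle\nu,g^{k+1}\rangle=-\sum_{i\in I_k\setminus I_{k+1}}\beta_i^kg_i^{k+1}\ge0 .$$

Therefore

$$\nu_{i_k}g^k_{i_k}=\langle\nu,g^k\rangle\ge\nu^\top M\nu>0 .$$

In particular $\nu_{i_k}\neq0$, so $|\nu_{i_k}|\ge1/\kappa$ by (R2). By (ii), $\delta_i^k=O^*(\log L)$ for $i\in I_k$. So (10) becomes

$$\delta^{k+1}=\delta^k-\frac{\langle\nu,\delta^k\rangle}{\langle\nu,g^k\rangle}M\nu+O^*(\log L).$$

The linear part of this map changes $\delta^\top M^{-1}\delta$ by

$$-\frac{\langle\nu,\delta\rangle^2}{\langle\nu,g^k\rangle}\left(2-\frac{\nu^\top M\nu}{\langle\nu,g^k\rangle}\right)\le0 .$$

The one-step errors therefore only add up, and the error on $U$ is $O^*(\log L)$. Summing (10) gives the same bound outside $U$. This is the first invariant with $A=1$.

In both cases, the second invariant follows from the formula for $\underline t$. The interval $[LT_k+E,\,LT_{k+1}-E]$ lies inside the plateau $[\bar t_k,\underline t]$, and $\bar t_K$ is the time required in the last claim. ∎

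## C Technical lemmas

This appendix uses the setting of Appendix A.3 and assumes the event $\mathcal G$. In particular, $|x_i(0)|$, $|b_0(0)|$ and all the $\eta_i$ are at most $\alpha$, and the $\eta_i$ are positive.

**Lemma C.1 (Initial slack).** *For a suitable universal $c_0$ in (5), $s_i(0)=L\hat\omega_i+O(d\alpha)$. In particular, $s_i(0)=\omega_i(L+O(\log L))$.*

*Proof.* Put $\eta=\eta_i/\omega_i$ and $x=x_i(0)$. By (1), $x+\sqrt{x^2+\eta^2}=\alpha^2w_i^2/(2\omega_i)$. Hence

$$\int_x^{x_*}\frac{dy}{\sqrt{y^2+\eta^2}}=2L-2\log|w_i|+\log\omega_i+\log(4x_*)+O(\alpha).$$

Next, $|\chi(y)-1|\le C|y|$ on $[-1,x_*]$, and $\int_0^\infty(1-y/\sqrt{y^2+\eta^2})\,dy=\eta$. Therefore

$$\int_x^{x_*}\frac{\chi(y)-1}{\sqrt{y^2+\eta^2}}\,dy=\int_0^{x_*}\frac{\chi(y)-1}{y}\,dy+O(\alpha).$$

Add the two displays and multiply by $\omega_i/2$. ∎

**Lemma C.2 (Slack and weight).** *If $x_i<x_*$, then $x_i\le2e^{-2s_i/\omega_i}$ and $r(x_i)^2\ge c\min(s_i/\omega_i,1)$. If $x_i\le1$, then $s_i\ge c$.*

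*Proof.* The first bound is trivial for $x_i\le0$. For $x_i>0$, use $\chi\le1$ on $[0,x_*]$ to get $s_i\le\frac{\omega_i}2\log(x_*/x_i)$.

The second bound is trivial for $x_i\le x_*/2$. For $x_i\ge x_*/2$, we have $s_i/\omega_i\le C(x_*-x_i)^2\le Cr(x_i)^2$.

For the third bound, restrict the integral defining $s_i$ to $[1,x_*]$. ∎

**Lemma C.3 (Global behaviour).** *Each $x_i$ is nondecreasing and stays below $x_*$. We have $b_0\ge1/4$ whenever $t\ge5L$ or $\tau\ge1$. The loss tends to zero, and $H=\{i:s_i(\infty)=0\}$ meets every multiset.*

*Proof.* The hyperplane $x_i=x_*$ is invariant, and $g_i\ge0$ below it by (4). This proves the first claim. It also shows that each $R_S$ is nonincreasing and at most $(1+\alpha)^{14}$, so $\phi=\frac1N\sum_SR_S\le2$.

The entry of $g$ for $b_0$ is $1-(1+\phi)b_0$, which is at least $1/4$ when $b_0\le1/4$. By (1), $b_0$ reaches $1/4$ by time $5L$ and stays above it. Until then $\dot b_0\ge|b_0|/2$, so the clock has advanced by at most $\int_{-\alpha}^{1/4}2|b|\,db<1$.

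It follows that $\tau\to\infty$. The slacks are positive, so (3) shows that each $R_S$ is integrable in $\tau$. Being nonincreasing, it tends to zero. Hence $H$ meets every multiset and $\phi\to0$, which gives $b_0\to1$ and $F\to0$. Finally, $s_i\to0$ exactly when $x_i\to x_*$, by the definition of $s_i$. ∎
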